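\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\conv}{conv}

\title{Nearly tight exponents for convex weight-balanced partitioning with local clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study weight-balanced partitioning of $n$ items that are grouped into arbitrarily many districts. At most $q$ global clusters may receive any item, and each district has at most $q$ local clusters. All clusters are balanced with respect to $s$ features, with integer weights bounded by $\Delta$. The objective is a convex function of a $k$-dimensional total utility, presented by a comparison oracle. For linear objectives, the problem is fixed-parameter tractable. For convex objectives, the Graver basis method takes polynomial time, but the bound on its degree is exponential in $s$ and grows with $\Delta$.

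For fixed $q$ and fixed $k\geq 2$, we determine the best possible degree up to a factor of $\log s$. Degree $O(s\log s)$ suffices for every $\Delta$. Conversely, $n^{\Omega(s)}$ comparisons are necessary, even for $k=2$, weights in $\{0,1\}$ and $O(\log n)$ districts. In that setting, maximizing the Euclidean norm is W[1]-hard in $s$. More generally, the degree of convex maximization of fixed rank $k\geq2$ over $0/1$-programs is bounded by a polynomial in the dual treedepth, but not by a constant.

\medskip
\noindent\emph{Keywords:} constrained clustering, convex maximization, $n$-fold integer programming, treedepth, land consolidation

\noindent\emph{MSC:} 90C10, 90C26, 90C60, 52B05
\end{abstract}

\section{Introduction}

Many clustering problems ask for a partition that maximizes a convex function of a few summed-up utilities, subject to bounds on the clusters \cite{hor-99, or-04}. Borgwardt and Onn \cite{bo-16} showed that such problems can be solved in polynomial time when the clusters are balanced with respect to several features. They assume that the dimension of the utilities and the number of clusters are fixed, and that the weights come from a fixed finite domain. Their tool is $n$-fold integer programming.

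They also point out a difference between two kinds of objectives. A linear objective can be optimized in cubic time, whatever the balancing constraints are \cite{hor-13}. For a general convex objective, they go through the whole Graver basis, whose size is a polynomial of large degree. In this paper, we ask how large the degree for convex maximization over block-structured constraints really has to be.

\subsection{Land consolidation in many villages}

The application in \cite{bo-16} is the redistribution of lots among farmers, each of whom has to keep roughly the same total area, quality of soil, subsidies, and so on. For a whole region, it is not realistic to regard the number of farmers as a constant. However, a family farm typically cultivates land in a single village, and only a few businesses operate everywhere.

This suggests a model with a few \emph{global} clusters and arbitrarily many districts, each with a few \emph{local} clusters. Its constraint matrix has bounded dual treedepth. For such matrices, the elements of the Graver basis have $l_1$-norm at most some $g$ that is independent of $n$. Linear optimization and separable convex minimization are fixed-parameter tractable: the treedepth and the entries only affect a constant factor in the running time \cite{klo-18, ehkklo-19}.

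For the maximization of a convex function of $k$ linear forms, one uses that the Graver basis covers all edge-directions of the integer hull \cite{dhorw-09, or-04}. This gives a running time of $n^{O(kg)}$. The bounds on $g$ are exponential in the number of balancing constraints, and they grow with the weights.

\subsection{Our contributions}

Our first result is that convex maximization is not fixed-parameter tractable in this setting, even for $k=2$ and with all variables and weights in $\{0,1\}$. With $s$ features, the feasible partitions can project to a polygon with $n^{\Omega(s)}$ vertices. This yields an unconditional lower bound for comparison oracles. It also yields W[1]-hardness for the Euclidean norm in the plane.

The closest hardness results that we know of let the rank of the objective grow, as for separable concave objectives \cite{kklmo-19} or for convex quadratics parameterized by their rank \cite{dj-26}. The classical families of programs with large planar projections \cite{m-80, c-83, gr-19} have growing treedepth. Our construction starts from a gadget of constant size with $2^{\Omega(s)}$ vertices and uses it at $\Theta(\log n)$ scales. All scales communicate through the \emph{same} few constraints, and each additional scale multiplies the number of items by about four. Placing solutions on a parabola by means of rapidly decreasing coefficients is an idea from \cite{pv-91, m-96}.

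Our second result is that the Graver norm is much larger than the true degree. For fixed $q$ and $k$, degree $O(s\log s)$ suffices, independently of the size of the weights. For $0/1$-programs of dual treedepth $m$, degree $O(m^2\log m)$ suffices, whereas the general bound on $g$ is doubly exponential in $m$. The proof combines three known ideas: Gusfield's halving argument for parametric shortest paths \cite{g-80, gr-19}, the counting of cells cut out by parallel rounds of comparisons \cite{m-99}, and proximity for a relaxation in which every block is convexified \cite{cehrw-21}. The new step is to apply halving only to the few blocks that determine the dual prices.

Two limitations should be noted. A logarithmic factor separates our bounds for partitioning. Further, our lower bounds use logarithmically many clusters, so they do not apply to the model of \cite{bo-16} with a fixed total number of clusters.

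Section~2 introduces the models and states the results. Section~3 contains the proofs. In Section~4, we apply the upper bound to land consolidation.

\section{Model and results}

The items $[n]=\{1,\dots,n\}$ are divided into nonempty districts. There are at most $q$ global clusters, which may receive any item. Each district has at most $q$ local clusters, which may only receive items of that district. If item $j$ is assigned to cluster $\pi_i$, it contributes a weight vector $W_i^j\in\{-\Delta,\dots,\Delta\}^s$ and a utility vector $C_i^j\in\Z^k$. Given bounds $B_i^\pm\in\Z^s$, we consider
\[
(P_1)\qquad \max_\pi\; f\Bigl(\sum_i\sum_{j\in\pi_i}C_i^j\Bigr)
\quad\text{subject to}\quad
B_i^-\leq\sum_{j\in\pi_i}W_i^j\leq B_i^+\quad\text{for all } i .
\]
Utilities are encoded in binary. Unless it is specified explicitly, the convex function $f:\R^k\to\R$ is presented by an oracle that decides whether $f(y)\leq f(z)$ for given points $y,z$. The model of \cite{bo-16}, with $p$ clusters and $d$ utilities for each, is the case without local clusters and with $k=dp$.

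We call the convex hull of the total utilities of all feasible partitions the \emph{utility polytope}. If there is a feasible partition, then a vertex of this polytope is optimal.

\begin{theorem}\label{thm:oracle}
For every $s\geq40$ there are instances of $(P_1)$ with arbitrarily large $n$, with $q=1$, $k=2$, weights in $\{0,1\}$, $O(\log n)$ districts and utilities of $O(\log^2n)$ bits, whose utility polytope has at least $n^{s/240}$ vertices. On each of them, every deterministic algorithm that is correct for all convex $f$ makes at least $(n^{s/240}-1)/2$ oracle calls for some convex $f$.
\end{theorem}

The difficulty persists for a fixed, explicit objective. We write $|I|$ for the encoding length of an instance.

\begin{theorem}\label{thm:norm}
Problem $(P_1)$ with $q=1$, $k=2$, weights in $\{0,1\}$, $O(\log n)$ districts and $f(y)=\|y\|_2^2$ is W[1]-hard with parameter $s$. Unless the Exponential Time Hypothesis fails, it cannot be solved in time $\beta(s)\,|I|^{o(s/\log s)}$ for any computable function $\beta$.
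\end{theorem}

We state the upper bound in a more general form. Call an integer matrix $A$ with $n\geq2$ columns \emph{$(\tau,m)$-layered} if there is a rooted tree with the following properties.
\begin{itemize}
\item The leaves are the columns, and every row is held by one inner node.
\item Every root-leaf path has at most $\tau$ inner nodes, which together hold at most $m$ rows.
\item Every column vanishes outside the rows held on its path to the root.
\end{itemize}
An $n$-fold matrix with $m_1$ linking rows and $m_2$ rows per block is $(2,m_1+m_2)$-layered, however many columns its blocks have. A $(\tau,m)$-layered matrix has dual treedepth at most $m$. Conversely, a matrix of dual treedepth $m$ without zero rows is $(m+1,m)$-layered. For $C\in\Z^{k\times n}$, consider
\[
(P_2)\qquad \max\{f(Cx): Ax=b,\ x\in\{0,1\}^n\}.
\]
Integer variables with bounds given in unary are covered by repeating columns.

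\begin{theorem}\label{thm:upper}
Let $A$ be $(\tau,m)$-layered, with $m\geq2$ and entries of absolute value at most $\Delta$. Then $\conv\{Cx:Ax=b,\ x\in\{0,1\}^n\}$ has at most
\[
\beta\, n^{O(k\tau m\log m)}
\]
vertices, and $(P_2)$ can be solved in time $\beta\, n^{O(k^2\tau m\log m)}|I|^{O(1)}$. Here $\beta$ is a computable function of $k,\tau,m,\Delta$, and the constants in the exponents are absolute.
\end{theorem}

The instances for Theorems \ref{thm:oracle} and \ref{thm:norm} have exact balancing constraints and two choices for each item. They are therefore programs $(P_2)$ with $(2,2s)$-layered $0/1$-matrices. So for fixed $k\geq2$ and $\tau\geq2$, the best possible degree for $(P_2)$ lies between $\Omega(m)$ and $O(m\log m)$. For fixed $k\geq 2$ and dual treedepth $m$, it lies between $\Omega(m)$ and $O(m^2\log m)$.

\section{Proofs}

We first construct a program with many solutions on a parabola, and derive Theorems \ref{thm:oracle} and \ref{thm:norm} from it. Then we turn to Theorem \ref{thm:upper}.

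\subsection{Many solutions on a parabola}

Fix integers $t,L\geq1$ and sets $D_1,\dots,D_t\subseteq\{0,\dots,2^L-1\}$. Let
\[
N_j=3^t4^{L-j}\quad(0\leq j\leq L),\qquad N_{L+1}=N_L .
\]
There are $L+1$ blocks. The variables of block $j$ carry a superscript $j$ and take values in $\frac1{N_j}\Z$. Block $j\in[L]$ has, for each $r\in[t]$, the variables
\[
u_r\in[0,2^{j-1}-1],\quad v_r\in[0,1],\quad w_r,z_r\in[0,2^{j-1}],\quad h_r,e_r,\sigma_r\in[0,3^t].
\]
With the conventions $h_0=0$ and $\sigma_0=h_t$, its local equations are
\begin{equation}\label{eq:local}
w_r=u_r+1-v_r,\quad h_r=3h_{r-1}+v_r,\quad e_r=h_{r-1}+v_r,\quad 3\sigma_r=\sigma_{r-1},\quad z_r=u_r+\sigma_t .
\end{equation}
Thus $u^j$ and $v^j$ determine the block. We abbreviate $h^j=h_t^j=\sum_r3^{t-r}v_r^j$ and note that $\sigma_t^j=h^j/3^t\in[0,1]$. Block $L+1$ only has the variables $u_r\in[0,2^L-1]$. The blocks are linked by $t$ equations,
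\begin{equation}\label{eq:global}
\sum_{j=1}^LN_j\,(u_r^j+w_r^j-1)+N_{L+1}u_r^{L+1}=0\qquad(r\in[t]).
\end{equation}
A point is \emph{feasible} if it satisfies all of these conditions.

For $a=(a^1,\dots,a^L)$ with $a^j\in\{0,1\}^t$, let $\alpha^0=0$ and $\alpha^j=2\alpha^{j-1}+a^j$. So $\alpha_r^j$ is the number with binary digits $a_r^1,\dots,a_r^j$. We call block $j\leq L$ \emph{exact} for $a$ if $u^j=\alpha^{j-1}$ and $v^j=a^j$. Its contribution to \eqref{eq:global} then is
\begin{equation}\label{eq:telescope}
N_j(2\alpha^{j-1}-a^j)=N_j(4\alpha^{j-1}-\alpha^j)=N_{j-1}\alpha^{j-1}-N_j\alpha^j .
\end{equation}
These contributions telescope. Hence there is a feasible point $x(a)$ in which the blocks $1,\dots,L$ are exact and $u^{L+1}=\alpha^L$.

\begin{lemma}\label{lem:parabola}
There are a linear function $H$ and a separable convex function $G$ of the variables with the following properties.
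\begin{enumerate}
\item $G\geq H^2$ at every feasible point.
\item Equality holds exactly at the points $x(a)$ with $\alpha_r^L\in D_r$ for all $r$.
\item $H$ takes distinct values at the $2^{tL}$ points $x(a)$.
\end{enumerate}
The coefficients of $H$ and the values of the univariate summands of $G$ are rationals of $O(L(t+L))$ bits with a common denominator of that size. They can be computed in time $2^{O(t+L)}$.
\end{lemma}

\begin{proof}
Let $S$ be the piecewise linear interpolation of $y^2$ at the integers, that is,
\begin{equation}\label{eq:S}
S(y)=\max_{c\in\Z}\,\bigl((2c+1)y-c(c+1)\bigr).
\end{equation}
An integer $c$ attains this maximum if and only if $y\in[c,c+1]$. Let $\omega(y)=S(y)-y^2$. Then $\omega(y)=\delta(1-\delta)$, where $\delta$ is the distance from $y$ to $\Z$. This is a concave increasing function of $\delta\in[0,\frac12]$ that vanishes at $0$. So $\omega$ is even, nonnegative and subadditive, and it vanishes exactly on $\Z$.

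We use three kinds of terms. The first forces the vector $v^j$ to consist of bits, the second passes these bits to the later blocks, and the third computes the products $h^ih^j$. Whenever two block indices $i<j$ are given, we write $d=2^{j-1-i}$.

\medskip\noindent\emph{Forcing bits.}
In a block $j\leq L$, let $Q_0=0$ and $Q_r=6Q_{r-1}+3S(e_r)-2v_r$. These are separable convex functions. Let $E_r=Q_r-h_r^2$. We have $h_r^2=6h_{r-1}^2+3e_r^2-2v_r^2$ and $\omega(v_r)=v_r-v_r^2$, so
\[
E_r=6E_{r-1}+3\omega(e_r)-2\omega(v_r).
\]
We claim that $E_r\geq\omega(h_r)$. This holds for $r=0$. If it holds for $r-1$, then $\omega(e_r)\geq\omega(v_r)-\omega(h_{r-1})\geq\omega(v_r)-E_{r-1}$, and hence
\[
E_r\geq3E_{r-1}+\omega(v_r)\geq3\omega(h_{r-1})+\omega(v_r)\geq\omega(h_r).
\]
The first of these inequalities also gives $E_t\geq\sum_r\omega(v_r)$. If $v$ is integral, then all $E_r$ vanish. Write $Q^j$ and $E^j$ for $Q_t$ and $E_t$ in block $j$. We have shown that
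\begin{equation}\label{eq:E}
E^j=Q^j-(h^j)^2\geq0,\quad\text{with equality if and only if } v^j\in\{0,1\}^t .
\end{equation}

\medskip\noindent\emph{Passing bits on.}
For $i\in[L]$ and $r\in[t]$, define the separable convex function
\[
\Phi_{i,r}=\sum_{j=i+1}^{L+1}\frac{N_jd}{2}\Bigl(S\Bigl(\frac{u_r^j}{d}\Bigr)+S\Bigl(\frac{u_r^j+1}{d}\Bigr)\Bigr)
+\sum_{j=i+1}^{L}N_jd\,S\Bigl(\frac{w_r^j}{d}\Bigr).
\]
By \eqref{eq:S}, there is a constant $\kappa_i$ such that every integer $c$ satisfies
\begin{equation}\label{eq:Phi}
\Phi_{i,r}\geq(2c+1)\Bigl[\sum_{j=i+1}^{L+1}N_j\bigl(u_r^j+\tfrac12\bigr)+\sum_{j=i+1}^LN_jw_r^j\Bigr]-\kappa_i\,c(c+1).
\end{equation}
Equality holds if and only if
\begin{equation}\label{eq:cells}
u_r^j\in[dc,\,dc+d-1]\quad(i<j\leq L+1),\qquad w_r^j\in[dc,\,dc+d]\quad(i<j\leq L).
\end{equation}

Suppose that the blocks $1,\dots,i$ of a feasible point are exact, and take $c=\alpha_r^i$. By \eqref{eq:global} and \eqref{eq:telescope}, the square bracket in \eqref{eq:Phi} equals $N_ic$ plus a constant. So the right-hand side of \eqref{eq:Phi} is a fixed polynomial in $c$ of degree at most two.

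This polynomial can be evaluated within block $i$. With $u,v,w$ short for $u_r^i,v_r^i,w_r^i$, exactness gives
\[
c=2u+v,\qquad c^2=6S(u)-2S(w)+4u-v+2 .
\]
Let $R_{i,r}$ be the separable function obtained by substituting these two expressions for $c$ and $c^2$ in the polynomial, and let $F^i=\sum_r(\Phi_{i,r}-R_{i,r})$. We conclude:
\begin{quote}
$(*)$\quad If the blocks $1,\dots,i$ are exact, then $F^i\geq0$. Equality holds if and only if \eqref{eq:cells} holds with $c=\alpha_r^i$ for every $r$. In this case $u^{i+1}=\alpha^i$.
\end{quote}
The last statement is \eqref{eq:cells} for $j=i+1$, where $d=1$. Every point $x(a)$ satisfies \eqref{eq:cells} with $c=\alpha_r^i$, because $\alpha_r^{j-1}$ arises from $\alpha_r^i$ by appending $j-1-i$ binary digits.

\medskip\noindent\emph{Computing products.}
For $i<j\leq L$, let
\[
\Psi_d(y)=\int_0^y\bigl(\lfloor\zeta/d\rfloor\bmod2\bigr)\,\mathrm d\zeta,\qquad
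T^{ij}=\sum_{r=1}^t3^{2t-r}\bigl(\Psi_d(z_r^j)-\Psi_d(u_r^j)\bigr).
\]
Suppose that the blocks $1,\dots,i$ are exact and $F^i=0$. By \eqref{eq:cells}, both $u_r^j$ and $z_r^j=u_r^j+\sigma_t^j$ lie in $[d\alpha_r^i,\,d\alpha_r^i+d]$. On this interval $\Psi_d$ has slope $a_r^i$. Therefore
\begin{equation}\label{eq:T}
T^{ij}=\sum_{r=1}^t3^{t-r}a_r^i\cdot3^t\sigma_t^j=h^ih^j .
\end{equation}

\medskip\noindent\emph{The functions $H$ and $G$.}
Let $\chi_r$ be the piecewise linear interpolation of the function that is $0$ on $D_r$ and $1$ at all other integers. Let $\chi=\sum_r\chi_r(u_r^{L+1})$. For a small $\varepsilon>0$, set $H=\sum_{i=1}^L\varepsilon^{2i}h^i$ and
\[
G=\sum_{i=1}^L\Bigl(\varepsilon^{4i}Q^i+\varepsilon^{4i+1}F^i+2\sum_{j=i+1}^L\varepsilon^{2i+2j}\,T^{ij}\Bigr)+\varepsilon^{4L+2}\chi .
\]
Then
\begin{equation}\label{eq:gap}
G-H^2=\sum_{i=1}^L\Bigl(\varepsilon^{4i}E^i+\varepsilon^{4i+1}F^i+2\sum_{j=i+1}^L\varepsilon^{2i+2j}(T^{ij}-h^ih^j)\Bigr)+\varepsilon^{4L+2}\chi .
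\end{equation}

Consider the values of $E^i$, $F^i$, $2(T^{ij}-h^ih^j)$ and $\chi$ at feasible points. Consider also the changes of slope of the univariate summands of $Q^i$, $F^i$, $2T^{ij}$ and $\chi$. For a suitable integer $M$ with $3^t\leq M\leq 2^{O(t+L)}$, all of these numbers are multiples of $1/M$ of absolute value at most $M$. Take $\varepsilon=1/(8L^2M^2)$. Then a nonzero such number times $\varepsilon^\ell$ outweighs any sum of fewer than $8L^2$ such numbers times higher powers of $\varepsilon$.

This choice gives the claimed encoding lengths. It also gives property~3, because at $x(a)$ the number $h^i<3^t$ has the ternary digits $a^i$.

\medskip\noindent\emph{Properties 1 and 2.}
Take a feasible point and inspect $E^1,F^1,E^2,F^2,\dots,E^L,F^L$ in this order. Note that $u^1=0=\alpha^0$.

Suppose that all numbers before $E^i$ vanish. By \eqref{eq:E}, $(*)$ and induction, the blocks $1,\dots,i-1$ are exact for some $a^1,\dots,a^{i-1}$, and $u^i=\alpha^{i-1}$. By \eqref{eq:T}, the first $i-1$ summands of the outer sum in \eqref{eq:gap} vanish. If $E^i\neq0$, then it is positive and all other remaining terms carry higher powers of $\varepsilon$, so $G>H^2$. If $E^i=0$, then block $i$ is exact with $a^i=v^i$. If now $F^i\neq0$, then it is positive by $(*)$, and again $G>H^2$.

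If all $2L$ numbers vanish, the point is some $x(a)$. Conversely, they all vanish at every $x(a)$. At such a point $G-H^2=\varepsilon^{4L+2}\chi$. This proves properties 1 and 2.

\medskip\noindent\emph{Convexity.}
The function $G$ is separable and piecewise linear. Only its summands in the variables $z_r^j$, $u_r^j$ and $w_r^j$ need attention.

For an integer $0\leq c<2^{j-1}$, the slope in $z_r^j$ on $[c,c+1]$ is a fixed positive multiple of $\sum_{i<j}\varepsilon^{2i}c_i$. Here $c_1,\dots,c_{j-1}$ are the binary digits of $c$, starting with the most significant. This slope increases with $c$.

In $u_r^j$ and $w_r^j$, the slope can only decrease through one of the following terms.
\begin{itemize}
\item $T^{ij}$ has breakpoints in $u_r^j$ at multiples of $d$. At these points the slope of $\Phi_{i,r}$ strictly increases, and $4i+1<2i+2j$.
\item $R_{j,r}$ has breakpoints at integers. For $j\geq2$, the slope of $\Phi_{j-1,r}$ strictly increases at every integer, and $4j-3<4j+1$. For $j=1$, there is no integer in the interior of the range of either variable.
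\item $\chi$ has breakpoints in $u_r^{L+1}$ at integers. There the slope of $\Phi_{L,r}$ strictly increases, and $4L+1<4L+2$.
\end{itemize}
So every decrease of slope is outweighed by an increase at the same point that carries a smaller power of $\varepsilon$. Hence $G$ is convex.
\end{proof}

\subsection{The lower bounds}

Multiply the variables of block $j$ by $N_j$. We obtain integer variables $X$ with ranges $0\leq X\leq U_X\leq9^t4^L$. Each block has at most $7t$ variables and $5t$ equations, with coefficients in $\{-3,\dots,3\}$. The linking equations \eqref{eq:global} now have coefficients in $\{0,1\}$. Next, we turn such a system into a partitioning problem.

\begin{lemma}\label{lem:items}
Consider a block system with these properties, a linear function $H$ and a separable convex function $G$. For every $s\geq40t$ there is an instance of $(P_1)$ with $q=1$, $k=2$, weights in $\{0,1\}$, rational utilities, one district per block and $6\sum_XU_X$ items such that the following holds. Every feasible point $x$ yields a feasible partition of utility $(H(x),G(x))$. Every feasible partition has utility $(H(x),G')$ for some feasible point $x$ and some $G'\geq G(x)$.
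\end{lemma}

\begin{proof}
Replace each variable $X$ by six counters $X_1,X_2,X_3,\bar X_1,\bar X_2,\bar X_3\in\{0,\dots,U_X\}$. Impose five equations $X_i+\bar X_{i'}=U_X$, chosen along a spanning tree of $K_{3,3}$. They force $X_i=X$ and $\bar X_i=U_X-X$ for a common value $X$. A positive coefficient of $X$ can now be expressed by a sum of counters $X_i$, and a negative one by a sum of counters $\bar X_i$ and a constant. So all coefficients are in $\{0,1\}$, and each block has at most $5t+35t=40t$ equations.

Represent each counter by $U_X$ items in the district of its block. Its value is the number of these items that go to the global cluster, while the others go to the local cluster. Each linking equation becomes a feature of the global cluster with a prescribed total. Each local equation becomes a feature of the local cluster: prescribing the weight of the items that leave is the same as prescribing the weight of those that stay. Unused features are zero.

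Let $G_X$ be the summand of $G$ in $X$, and let $H_X$ be the coefficient of $X$ in $H$. The $\ell$-th item of the counter $X_1$ has utility $(H_X,\,G_X(\ell)-G_X(\ell-1))$ in the global cluster. All other utilities are zero, except that we add the constant $(0,G(0))$ to both utilities of one item. By convexity, the differences $G_X(\ell)-G_X(\ell-1)$ are nondecreasing in $\ell$. So any $X$ of them sum to at least $G_X(X)-G_X(0)$, and the first $X$ of them attain this value.
\end{proof}

When we apply Lemma \ref{lem:items}, we multiply the first utility by a suitable integer $\Gamma$ of $O(L(t+L))$ bits and the second by $\Gamma^2$. This makes all utilities integral and preserves the three properties in Lemma \ref{lem:parabola}. The number of items satisfies
\[
3^t4^{L-1}\leq n\leq42\,t\,(L+1)\,9^t4^L .
\]
Thus there are $L+1=O(\log n)$ districts, and the utilities have $O(\log^2n)$ bits.

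\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Take $t=\lfloor s/40\rfloor\geq s/80$ and $D_r=\{0,\dots,2^L-1\}$ for all $r$. For large $L$, we have $n\leq8^L$. By Lemmas \ref{lem:parabola} and \ref{lem:items}, every feasible partition has a utility $(y_1,y_2)$ with $y_2\geq y_1^2$. Further,
\[
V=2^{tL}\geq n^{t/3}\geq n^{s/240}
\]
distinct integer points $(\eta,\eta^2)$ occur as utilities. All of them are vertices.

Let $f_*(y)=y_1^2-y_2$. For each of the $V$ values $\eta$, let
\[
f_\eta(y)=\max\bigl\{f_*(y),\ 2\eta y_1-\eta^2-y_2+\tfrac14\bigr\}.
\]
These functions are convex. The function $f_\eta$ differs from $f_*$ only in the strip $|y_1-\eta|<\frac12$, and these strips are disjoint.

Suppose that an algorithm makes fewer than $(V-1)/2$ comparisons on $f_*$. Then the strip of some $\eta$ contains neither a queried point nor the utility of the output. On $f_\eta$, the algorithm receives the same answers and returns the same partition, whose value is at most $0$. But $f_\eta(\eta,\eta^2)=\frac14$.
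\end{proof}

For Theorem \ref{thm:norm}, we reduce from \emph{Partitioned Subgraph Isomorphism}. One is given a pattern graph with $\kappa$ edges and no isolated vertices, and a host graph on $N$ vertices with disjoint vertex classes $V_r$, one for each pattern vertex $r$. One has to choose a vertex from each class such that pattern edges are mapped to host edges. This problem contains Multicolored Clique and so is W[1]-hard in $\kappa$ \cite{cfk-15}.

\begin{proposition}[\cite{m-10}]\label{prop:marx}
Unless the Exponential Time Hypothesis fails, Partitioned Subgraph Isomorphism cannot be solved in time $\beta(\kappa)N^{o(\kappa/\log\kappa)}$ for any computable function $\beta$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
We use the standard encoding of edges by sums from a Sidon set. Name the host vertices $0,\dots,N-1$, and let $\xi(x)=x+2Nx^2$. The number $\xi(x)+\xi(x')$ determines $x+x'$ and $x^2+x'^2$, and hence the pair $\{x,x'\}$. Choose $L=O(\log N)$ such that all these sums are smaller than $2^L$.

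Use one coordinate for each vertex and each edge of the pattern, so $t\leq3\kappa$. For a pattern vertex $r$, let $D_r=\xi(V_r)$. For a pattern edge $rr'$, let
\[
D_{rr'}=\{\xi(x)+\xi(x'): x\in V_r,\ x'\in V_{r'},\ xx'\text{ is a host edge}\},
\]
and add the local equation $u_r+u_{r'}=u_{rr'}$ to block $L+1$. The point $x(0)$ remains feasible.

Apply Lemma \ref{lem:items} with $s=40t$. By Lemma \ref{lem:parabola}, every feasible partition has a utility with $y_2\geq y_1^2$. Equality is attained if and only if there is a vector in $D_1\times\dots\times D_t$ that satisfies the added equations. This is the case if and only if the required subgraph exists.

Finally, let $K$ exceed the sum of the absolute values of all second utilities. Change the utilities so that the total $(y_1,y_2)$ becomes $(2Ky_1,\,2K^2-y_2)$; the constant is again added to both utilities of one item. The squared norm of the new total is
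\[
4K^4+4K^2(y_1^2-y_2)+y_2^2 .
\]
As $y$ is integral and $|y_2|<K$, this is at least $4K^4$ if and only if $y_2=y_1^2$. The reduction takes time $2^{O(\kappa)}N^{O(1)}$, and $s=O(\kappa)$. W[1]-hardness follows, and Proposition \ref{prop:marx} gives the second claim.
\end{proof}

\subsection{The upper bound}

A sum of vectors is \emph{conformal} if no two summands have opposite signs in any coordinate. We need one fact about Graver bases.

\begin{proposition}[\cite{klo-18, ehkklo-19}]\label{prop:graver}
There is a computable function $g(m,\Delta)$ with the following property. If an integer matrix has dual treedepth at most $m$ and entries of absolute value at most $\Delta$, then every integer vector in its kernel is a conformal sum of integer kernel vectors of $l_1$-norm at most $g(m,\Delta)$.
\end{proposition}

Let $A$ be as in Theorem \ref{thm:upper}, with $\Delta\geq1$, and write $g=g(m,\Delta)$. Proposition \ref{prop:graver} also applies to the submatrices of $A$, even after unit columns are appended. In the following, $\beta$ stands for computable functions of $k,\tau,m,\Delta$ that may change from line to line.

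A \emph{cell} is a nonempty open polyhedral cone in $\R^k$. An element of a set of $0/1$-vectors is \emph{optimal on a cell} if it maximizes $\lambda^TCx$ over that set for all $\lambda$ in the cell. Starting from the single cell $\R^k$, we refine in \emph{rounds}. In a round, each cell is cut by at most $\beta n^{O(m)}$ linear hyperplanes, which may depend on the cell. A round multiplies the number of cells by at most $\beta n^{O(km)}$.

To \emph{compare} two different linear functions of $\lambda$ means to cut along the hyperplane on which they agree. Identical functions need no cut. In either case, the sign of their difference is constant on each new cell.

For a node $\nu$ of the tree, let $X_\nu$ be the set of $0/1$-vectors on the columns below $\nu$ that satisfy all rows held strictly below $\nu$. Let $A_\nu$ be the submatrix formed by these columns and the rows held by $\nu$ and its ancestors. It has at most $m$ rows. Let $X_\nu(y)=\{x\in X_\nu:A_\nu x=y\}$. A cell \emph{settles} $\nu$ if every nonempty $X_\nu(y)$ has an element that is optimal on the cell.

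\begin{lemma}\label{lem:rounds}
If a cell settles all children of $\nu$, then $O(\log m)$ rounds cut it into cells that settle $\nu$.
\end{lemma}

\begin{proof}
For a child $j$, let $Z_j$ consist of the vectors in $X_j$ that also satisfy the rows held by $j$. Then $X_\nu=\prod_jZ_j$. We call the elements of $Y_j=A_\nu Z_j$ the \emph{options} of $j$. There are at most $(2n\Delta+1)^m$ of them.

By assumption, each option $y$ has a representative in $\{x\in Z_j:A_\nu x=y\}$ that is optimal on the cell. Let $c_j(y)\in\Z^k$ be its image under $C$. Optimizing over $X_\nu(b')$ now amounts to
\[
\max\Bigl\{\lambda^T\sum_jc_j(y_j):\ y_j\in Y_j,\ \sum_jy_j=b'\Bigr\}.
\]
We treat all targets $b'\in\sum_jY_j$ simultaneously. There are at most $(2n\Delta+1)^m$ of them.

\medskip\noindent\emph{Step 1: short sequences of children.}
Let $\ell$ be the smallest power of two with $\ell\geq2m$. Consider a sequence $J=(j_1,\dots,j_h)$ of children, with repetitions allowed. A \emph{selection} for $J$ picks an option for each position. Its \emph{total} is the sum of these options, and its \emph{value} is the sum of their vectors $c_j$.

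For $h=1,2,4,\dots,\ell$, we arrange that for every $J$ of length $h$ and every attainable total $y$, one selection is optimal on the whole current cell. For $h=1$ there is nothing to do. For a sequence of length $2h$, each split $y=y'+y''$ gives at most one candidate, made of the optimal selections for the two halves. We compare all pairs of candidates. This takes at most $n^\ell(2\ell n\Delta+1)^{3m}$ hyperplanes, so it is one round.

After $\log_2\ell$ rounds, fix a cell. For $J$ of length $\ell$, let $c(J,y)\in\Z^k$ be the value of the optimal selection with total $y$. Any selection with total $y$ that is optimal for a single $\lambda$ in the cell has this same value. Indeed, a linear function that is nonnegative on an open set and vanishes at one of its points is zero.

\medskip\noindent\emph{Step 2: prices.}
Let $D$ be the linear span of all differences of two options of the same child. Fix $\lambda$ in the cell and a target $b'$. For $p\in D$, let $T_j\subseteq Y_j$ be the set of maximizers of $\lambda^Tc_j(y)-p^Ty$. We call these options \emph{tight}. The function
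\[
p\mapsto p^Tb'+\sum_j\max_{y\in Y_j}\bigl(\lambda^Tc_j(y)-p^Ty\bigr)
\]
is convex and piecewise linear. It is bounded below because $b'\in\sum_jY_j$, so it has a minimizer in $D$. At a minimizer, $b'-\sum_j\conv T_j$ contains a vector orthogonal to $D$. This set is contained in $D$, and thus
\begin{equation}\label{eq:price}
b'\in\conv\sum_jT_j .
\end{equation}

Choose a minimizer $p$ for which $\sum_j|T_j|$ is largest. Then the differences within the sets $T_j$ span $D$. Otherwise, take a nonzero direction in $D$ that is orthogonal to all of them. Along this direction, the function is linear near $p$, and hence constant. Moving one way or the other, we reach a minimizer with an additional tight option, a contradiction.

So we can pick $\ell/2\geq m$ pairs of tight options, each pair from one child, whose differences span $D$. Repetitions are allowed. Together, the pairs form a selection for a sequence $J$ of length $\ell$, with some total $y$. All its entries are tight, so it is optimal at $\lambda$ for this total and has value $c(J,y)$. Moreover, every selection for $J$ with total $y$ and value $c(J,y)$ consists of tight options only. Hence
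\begin{equation}\label{eq:tight}
p^T(y'-y'')=\lambda^T\bigl(c_j(y')-c_j(y'')\bigr)
\end{equation}
whenever $y'$ and $y''$ are options of the same child $j$ that occur in such selections.

Within the cell, this system of equations depends only on $(J,y)$, and its vectors $y'-y''$ span $D$. Fixing a basis among them gives a linear map $P_{J,y}:\R^k\to D$ with $p=P_{J,y}\lambda$. We have thus found a list of at most $\beta n^{O(m)}$ linear maps with the following property: for every $\lambda$ in the cell and every target $b'$, one of them gives a price that satisfies \eqref{eq:price}.

In one more round, compare the functions $\lambda\mapsto\lambda^Tc_j(y)-(P\lambda)^Ty$ for $y\in Y_j$, for each child $j$ and each map $P$ in the list. On a new cell, the tight sets for each $P$ are constant. Fix such a cell and a target $b'$. Choose a point $\lambda$ in the cell and a map $P$ such that $p=P\lambda$ satisfies \eqref{eq:price}. Then every choice of one tight option per child is optimal for its own total on the whole cell.

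\medskip\noindent\emph{Step 3: a tight solution near the target.}
Let $F$ be the set of maximizers of $\lambda^TCx-p^TA_\nu x$ over $X_\nu$. Then $A_\nu F=\sum_jT_j$. By \eqref{eq:price}, $b'$ is the average of finitely many points $A_\nu x_1,\dots,A_\nu x_M$ with $x_i\in F$. For this $M$, choose them so that $\sum_i\|A_\nu x_i-b'\|_2^2$ is minimal.

Apply Proposition \ref{prop:graver} to the rows held strictly below $\nu$. It writes $x_2-x_1$ as a conformal sum of kernel vectors $z_i$ with $\|z_i\|_1\leq g$. If $z$ is the sum of any subset of them, then $x_1+z$ and $x_2-z$ lie in $X_\nu$. Their objective values add up to twice the maximum, so both lie in $F$.

A vertex of the nonempty polytope
\[
\Bigl\{\mu:\ 0\leq\mu_i\leq1,\ \sum_i\mu_iA_\nu z_i=\tfrac12A_\nu(x_2-x_1)\Bigr\}
\]
has at most $m$ fractional coordinates. Rounding them down gives a subset whose sum $z$ satisfies
\[
\bigl\|A_\nu z-\tfrac12A_\nu(x_2-x_1)\bigr\|_2\leq\rho,\qquad\text{where }\rho=m^2\Delta g .
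\]
The images of $x_1+z$ and $x_2-z$ have the same sum as those of $x_1$ and $x_2$, and they are at distance at most $2\rho$. By minimality and the parallelogram law, $\|A_\nu x_1-A_\nu x_2\|_2\leq2\rho$.

The same holds for every pair, so $b''=A_\nu x_1$ satisfies $\|b''-b'\|_1\leq2m\rho$. Write $b''=\sum_jy_j$ with $y_j\in T_j$, and let $x^\circ$ consist of the representatives of these options. By Step 2, $x^\circ$ is optimal in $X_\nu(b'')$ on the whole cell.

\medskip\noindent\emph{Step 4: correcting the total.}
Take any $\lambda$ in the cell and an optimal $x^*\in X_\nu(b')$. Consider the matrix formed by $A_\nu$ and the rows held strictly below $\nu$, with a unit column appended for each row of $A_\nu$. The vector $(x^*-x^\circ,\,b''-b')$ lies in its kernel. Decompose it by Proposition \ref{prop:graver}.

Let $z$ be the sum of those summands that vanish on the appended columns. Then $x^\circ+z\in X_\nu(b'')$, so $\lambda^TCz\leq0$. Hence $x^*-z$ is optimal in $X_\nu(b')$ as well. At most $\|b''-b'\|_1$ other summands exist, so $\|x^*-z-x^\circ\|_1\leq R$ for $R=2m\rho g$.

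Therefore some optimal choice of options for $b'$ differs from $(y_j)$ in at most $R$ children, each time by a shift $e$ with $\|e\|_\infty\leq R\Delta$. For each such shift $e$, sort the children $j$ with $y_j+e\in Y_j$ by decreasing gain $\lambda^T(c_j(y_j+e)-c_j(y_j))$, breaking ties by index. One round makes all these orders constant on each cell, for all targets.

Suppose that a child is shifted by $e$ but is not among the first $R$ in the order for $e$. Then one of the first $R$ is not shifted at all and can take its place without loss. So there is an optimal choice in which every shifted child is among the first $R$ for its shift. This leaves at most $\beta$ candidates for each target. A final round compares them, and the resulting cells settle $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
One round, which compares $\lambda^TC_j$ with zero for every column $C_j$ of $C$, settles all leaves. We then process the inner nodes in order of increasing height. There are at most $n$ nodes of each height. So we can perform the rounds of Lemma \ref{lem:rounds} for all of them at once, by taking the union of their hyperplanes in each round.

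After $O(\tau\log m)$ rounds, all cells settle the root, and there are at most $\beta n^{O(k\tau m\log m)}$ of them. Let $Q$ be the polytope in the theorem. Every vertex of $Q$ is the unique maximizer for a nonempty open set of vectors $\lambda$. This set meets some cell, and the solution that is optimal on this cell maps to the vertex. This proves the bound on the number $V$ of vertices.

For the algorithm, note that a linear function can be maximized over the feasible set by dynamic programming. For each node $\nu$ and each $y$, compute an optimal element of $X_\nu(y)$ by adding the children one at a time. This takes $(n\Delta)^{O(m)}$ operations per node and also detects infeasibility. Breaking ties lexicographically in $Cx$, we obtain a solution that maps to a vertex of $Q$.

Start with one vertex. Compute an inequality description of the convex hull of the vertices found so far, writing each equation as two inequalities. Maximize the normal of each inequality over $Q$. If an inequality is violated, we have found a new vertex and repeat. Otherwise we have all vertices, and $V-1$ oracle calls identify the best one. There are at most $V$ iterations, each with $V^{O(k)}$ inequalities of encoding length at most $\beta|I|^{O(1)}$. The running time follows.
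\end{proof}

\section{Land consolidation in many villages}

We conclude by applying Theorem \ref{thm:upper} to $(P_1)$. The items are the lots and the districts are the villages. The local clusters are the family farms, and the global clusters are the regional businesses.

\subsection{Weight-balancing constraints}

We use a binary variable for each lot and each farmer who may receive it, and one equation per lot to assign it exactly once. The total weight of a farmer in any feature lies in $[-n\Delta,n\Delta]$, so we may intersect all prescribed ranges with this interval. Each pair of bounds then becomes one equation with at most $2n\Delta$ binary slack variables. Altogether, there are $O(qs\Delta n^2)$ columns.

The root of the tree holds the at most $qs$ rows of the businesses. Below it, there is one node per village, which holds the at most $qs$ rows of its farms. Below each village, there is one node per lot, which holds its assignment equation and has its variables as leaves. A slack variable is a leaf under the node that holds its row. Thus the matrix is $(3,2qs+1)$-layered, whatever the numbers of villages and farmers are.

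\subsection{Objective function}

The $k$ coordinates of the utility are criteria for the whole region. One of them can be the negative of the least-squares cost used in \cite{bo-16}, that is, the size of a lot times its squared distance to the farmstead. Others can record the expected yield or a utility of one of the businesses. Utilities may depend on both the lot and the farmer, and they do not have to come from a finite domain. Any convex function may be used to combine the criteria. Note that $k$ enters the degree, so we do not cover a separate nonlinear criterion for each of the many local farmers.

\subsection{Algorithm and efficiency}

The algorithm builds the layered program above, lists the vertices of the utility polytope as in the proof of Theorem \ref{thm:upper}, and returns a partition for the best of them. It computes neither a Graver basis nor the cells of Lemma \ref{lem:rounds}; these only appear in the analysis. Theorem \ref{thm:upper} with $\tau=3$ and $m=2qs+1$ gives the following.

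\begin{theorem}\label{thm:land}
Problem $(P_1)$ can be solved, for every convex $f$ presented by a comparison oracle, in time
\[
\beta(k,q,s,\Delta)\; n^{O(k^2qs\log(qs+1))}\,|I|^{O(1)},
\]
where $\beta$ is computable.
\end{theorem}

For fixed $q\geq1$ and $k\geq2$, Theorems \ref{thm:oracle} and \ref{thm:land} place the best possible degree between $\Omega(s)$ and $O(s\log s)$. Enlarging the finite domain of the weights only affects the factor $\beta$, whereas the degree has to grow with the number of features. We have made no attempt to keep $\beta$ small, and we leave open whether the factor $\log s$ is necessary.

\end{document}
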